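# Dataset Resets Need Nearly $H$ Rounds of Critic Fitting, Even under Perfect State Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset Reset Policy Optimization (DR-PO; Chang et al., 2024) repeatedly fits a critic on rollouts started from states of the reference policy and then updates the policy. For horizon $H$, its guarantee uses on the order of $H^3$ rounds. We determine how far any algorithm built on such critics can reduce this number.

Every algorithm that returns a mixture of Markov policies needs $\Omega(H/\log^2(H/\zeta))$ rounds, where $\zeta$ is the critic error. This holds even when the reward is known, many critics are fitted in parallel, and the reset states have *exactly* the state distribution of a near-optimal policy. Backward dynamic programming is therefore optimal up to logarithms. More precisely, competing within $\epsilon$ with a policy of value at least $1-\epsilon$, at trajectory KL divergence $K$ from the reference, takes $\widetilde\Theta(\min\{H,K/\epsilon\})$ rounds. If critics may also be trained on-policy and the output may have memory, $\widetilde\Omega(\sqrt H)$ rounds are still necessary.

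## 1 Introduction

Reinforcement learning from human feedback (RLHF) learns a reward model from comparisons and then optimizes it. Chang et al. (2024) proposed to reuse the offline trajectories in the second stage. Their algorithm, DR-PO, restarts the current policy at offline states, regresses the returns to obtain a critic, and takes a natural policy gradient (NPG) step. It competes with any policy that the reference policy covers, and its policy stage needs only a least squares oracle.

The rounds of this loop are sequential, because each critic is fitted to a policy built from earlier critics. With returns in $[0,1]$, Corollary 5.8 of Chang et al. takes
$$T=36H^3\log^2(C_{\mathsf{ST}})/\epsilon^2$$
rounds, where $C_{\mathsf{ST}}$ is the state-action concentrability. Their Lemma B.8 gives the finer count $O(HC_{\mathsf{KL}}/\epsilon^2)$, where $C_{\mathsf{KL}}$ is the comparator's trajectory KL divergence from the reference. *If the dataset already visits the right states, must the number of rounds grow with the horizon?*

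There is reason to hope not. One Monte Carlo critic sees the whole future, and one round can fit critics at every step. Coverage also excludes the usual long combination locks (Remark 5.5).

We show that the number of rounds must nevertheless grow almost linearly in $H$. In our construction, collecting reward can move the learner to states that the dataset almost never visits. Each such move is harmless until the learner has corrected the previous one, so critics reveal the necessary corrections one at a time.

Our contributions are the following.

- **A nearly linear lower bound.** With two actions, $C_{\mathsf{ST}}=2$, and identical state marginals for the comparator and the reference, $\widetilde\Omega(H)$ rounds are necessary (Theorem 5.1). The update rule is unrestricted.
- **A lower bound for arbitrary roll-ins.** With on-policy critics and history-dependent outputs, $\widetilde\Omega(\sqrt H)$ rounds remain necessary (Theorem 5.2).
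- **Tightness.** Two classical updates match the first bound (Corollary 5.4). Thus the factor $H$ in $HC_{\mathsf{KL}}/\epsilon^2$ can be removed. The factor $H$ lost by passing from $C_{\mathsf{KL}}$ to $\log C_{\mathsf{ST}}$ cannot.

## 2 Related Work

**Policy optimization with resets.** Reset distributions go back to Kakade and Langford (2002) and to Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003). Setlur et al. (2026) analyze resets to prefixes of correct traces and state an optimization error of order $\sqrt{\mathrm{KL}/T}$ in that setting. Krishnamurthy et al. (2025) and Li (2026) prove exponential sample lower bounds for resets under weak representation assumptions. We grant accurate regression and count rounds. For reward learning, Jia et al. (2025) replace trajectory coverage by state-action coverage at a cost polynomial in $H$. Our bounds concern the optimization stage.

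**Lower bounds on iterations.** The closest results apply to particular updates. Johnson et al. (2023a) show that policy mirror descent, from a suitably chosen initial policy, cannot beat the rate of policy iteration. Barua and Khodadadian (2026) give a tight lower bound for NPG with a fixed step size. Algorithm-independent bounds on adaptivity are known under linear function approximation (Huang et al., 2022; Johnson et al., 2023b), but there the learner is not given a covering reference policy. Rohatgi and Foster (2025) ask which regression oracles permit polynomial-time learning. We know of no earlier lower bound that grows with $H$ for arbitrary critic-based algorithms under constant coverage by the reference policy.

**Techniques.** Revealing one coordinate per round is standard in optimization lower bounds (Nemirovski, 1994; Carmon et al., 2020). An oracle that hides information within its tolerance comes from the statistical query model (Kearns, 1998). Hiding a small MDP behind a large random decoder is also standard; see Krishnamurthy et al. (2025). One of our gadgets is the cumulative sum test of Page (1954). The new ingredient is a chain of audits placed in rarely visited states, arranged so that the comparator's state marginals are unchanged.

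Our horizon-free upper bound combines reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007) with the analysis of Hedge (Freund and Schapire, 1997). Convergence of such updates is studied by Štrupl et al. (2022) and Brun and Sun (2026). We include a short proof to establish tightness.

## 3 Preliminaries

**Markov decision processes.** An MDP has disjoint finite layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, an initial distribution, and a transition kernel. Rewards $r(s,a)$ are nonnegative and sum to at most one along every trajectory. We write $V(\pi)$ for the expected return of $\pi$, $d^\pi_h$ for its state or state-action law at step $h$, and $d^\pi(\tau)$ for its trajectory law.

A *Markov mixture* draws one Markov policy at the start of an episode and follows it. The output of DR-PO has this form.

**RLHF.** Write $\mu$ for the reference policy $\pi^{\mathrm{SFT}}$ that generates the dataset. We give the learner $r$ exactly, so reward-model error plays no role.

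**Coverage.** For a Markov comparator $\pi^\star$, Chang et al. use
$$C_{\mathsf{ST}}=\max_{h,s,a}\frac{d_h^{\pi^\star}(s,a)}{d_h^\mu(s,a)},\qquad C_{\mathsf{TR}}=\max_\tau\frac{d^{\pi^\star}(\tau)}{d^\mu(\tau)},\qquad C_{\mathsf{KL}}=\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi^\star}}\mathrm{KL}\big(\pi^\star(s)\,\|\,\mu(s)\big).$$
These satisfy $C_{\mathsf{KL}}\le\min\{\log C_{\mathsf{TR}},\,H\log C_{\mathsf{ST}}\}$.

## 4 Policy Optimization from Reset Critics

A *query* consists of a step $h$, a roll-in policy $\rho$, a rollout policy $\pi$, and a label $y(s_h,a_h,\dots,s_H,a_H)\in[0,1]$. The rollout policy may use the history from step $h$ onward. The regression target is
$$Q(s,a)=\mathbb E_\pi[y\mid s_h=s,\ a_h=a].$$
A *$\zeta$-accurate oracle* returns a table $\widehat Q:\mathcal S_h\times\mathcal A\to[0,1]$ with
$$\mathbb E_{s\sim d_h^\rho}\ \max_a|\widehat Q(s,a)-Q(s,a)|^2\le\zeta^2.\tag{1}$$

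> **Algorithm 1: A general $T$-round method**
>
> 1. **Input:** the state and action sets, $r$, $\mu$, and a budget $k$.
> 2. **For** $t=0,\dots,T-1$:
>    - Make up to $k$ adaptive simulator calls. Each draws an initial state or a successor of any chosen $(s,a)$.
>    - Submit up to $k$ queries, then receive their answers.
> 3. Make up to $k$ further simulator calls.
> 4. **Output:** a policy $\widehat\pi$ that runs without the simulator or the oracle.

Computation and randomization are unrestricted. The budget $k$ is any finite number fixed before the state space is chosen. A *dataset-reset algorithm* is one that always uses $\rho=\mu$.

DR-PO with NPG is a dataset-reset algorithm with $H$ queries per round, and (1) implies the regression guarantee used in its analysis. Arbitrary labels also allow bootstrapped, shaped, and distributional critics. General roll-ins describe variants that mix dataset resets with on-policy data, or that train the critic on every state of a rollout.

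## 5 Theoretical Analysis

Throughout, $c>0$ is a small universal constant, which we have not optimized.

### 5.1 Lower Bounds

**Theorem 5.1.** *Let $\zeta\in(0,1/2]$, $\epsilon\in(0,1/100]$, $K>0$, and*
$$1\le T\le \frac{c\,\min\{H,K/\epsilon\}}{\log^2(H/\zeta)}.$$
*Fix any $T$-round dataset-reset algorithm that outputs a Markov mixture. There are a two-action MDP with uniform $\mu$, a comparator $\pi^\star$, and a $\zeta$-accurate oracle such that:*

1. *$d_h^{\pi^\star}(s)=d_h^\mu(s)$ for all $h,s$, and $C_{\mathsf{ST}}=2$;*
2. *$C_{\mathsf{KL}}\le K$ and $V(\pi^\star)\ge1-\epsilon$;*
3. *$V(\pi^\star)-\mathbb E\,V(\widehat\pi)>\epsilon$.*

*When $\epsilon=1/100$, the instance also has $\log C_{\mathsf{TR}}\le K$.*

Taking $K=H$ gives the nearly linear bound. By item 1, resetting to the comparator's own states would not help. Better regression helps only logarithmically: at error $\zeta=\exp(-H^{1/4})$, the bound is still $\Omega(\sqrt H)$.

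**Theorem 5.2.** *Let $\zeta\in(0,1/2]$ and $1\le T\le c\sqrt{H/\log(H/\zeta)}$. Fix any $T$-round algorithm, with arbitrary roll-ins and a possibly history-dependent output. There are a two-action MDP with uniform $\mu$, a comparator satisfying item 1 above, and a $\zeta$-accurate oracle such that $V(\pi^\star)-\mathbb E\,V(\widehat\pi)>1/100$.*

### 5.2 Optimal Round Complexity

The following update has the same form as DR-PO, with a different label and multiplier.

> **Algorithm 2: Reward-weighted update with dataset resets**
>
> 1. **Initialize:** $\pi^0=\mu$.
> 2. **For** $t=0,\dots,T-1$:
>    - At every step $h$, query $\pi^t$ with label $(e^{\eta G_h}-1)/(e^\eta-1)$, where $G_h$ is the reward-to-go.
>    - Set $\pi^{t+1}(a\mid s)\propto\pi^t(a\mid s)\big(1+(e^\eta-1)\widehat Q^t(s,a)\big)$.
> 3. **Output:** the uniform mixture of $\pi^0,\dots,\pi^{T-1}$.

**Proposition 5.3.** *For every instance and every $\zeta$-accurate oracle, PSDP uses $H$ rounds and has gap at most $2H\sqrt{C_{\mathsf{ST}}}\,\zeta$. For $\eta\in(0,1]$, Algorithm 2 satisfies*
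$$V(\pi^\star)-V(\widehat\pi)\le\eta\big(1-V(\pi^\star)\big)+\frac{2C_{\mathsf{KL}}}{\eta T}+6H\sqrt{C_{\mathsf{ST}}}\,\zeta.$$

**Corollary 5.4.** *Fix $C\ge2$, $K>0$, $\epsilon\in(0,1/100]$, and $\zeta=\epsilon/(18H\sqrt C)$. Consider instances with $C_{\mathsf{ST}}\le C$, $C_{\mathsf{KL}}\le K$, and $V(\pi^\star)\ge1-\epsilon$. Let $T^\star$ be the fewest rounds in which a dataset-reset algorithm that outputs a Markov mixture guarantees expected gap at most $\epsilon$. Then*
$$\left\lfloor\frac{c\min\{H,K/\epsilon\}}{\log^2(H/\zeta)}\right\rfloor\le T^\star\le\big\lceil18\min\{H,K/\epsilon\}\big\rceil.$$
*For $\epsilon=1/100$ and instances with $C_{\mathsf{ST}}\le C$ and $\log C_{\mathsf{TR}}\le K$, the same bounds hold up to constants, with no condition on $V(\pi^\star)$.*

The corollary follows from Theorem 5.1 and Proposition 5.3, with $\eta=1/3$ for the first claim and $\eta=\epsilon/3$ for the second.

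At constant accuracy, bounded trajectory coverage therefore permits a number of rounds independent of $H$, while bounded state-action coverage can require nearly $H$. If the state records the entire history, as in token-level generation, the two coefficients coincide. The separation concerns problems in which different histories lead to the same state.

**Remark 5.5 (Why a combination lock does not work).** Let $A^{\mathrm{opt}}\le0$ be the advantage function of an optimal policy. The performance difference lemma gives
$$\sum_h\mathbb E_{s\sim d_h^{\pi^\star},\,a\sim\mu}[-A^{\mathrm{opt}}(s,a)]\le C_{\mathsf{ST}}\sum_h\mathbb E_{d_h^\mu}[-A^{\mathrm{opt}}(s,a)]\le C_{\mathsf{ST}}.$$
So the comparator meets, in expectation, only $O(C_{\mathsf{ST}})$ states at which one reference action has constant cost.

**Remark 5.6 (Scope).** These are oracle lower bounds. They constrain every analysis that uses critics only through (1). They do not constrain algorithms that exploit the structure of a given function class, or that use other oracles such as density-ratio estimators.

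### 5.3 The Idea of the Construction

Playing correctly on rewarded steps pushes a counter up. The comparator cancels this drift by also playing correctly on unrewarded *key* steps, so its states look exactly like those of $\mu$.

There are many keys. A learner that collects reward without knowing key $j$ overflows the counter and falls to *level* $j$. At level $0$ it loses the terminal reward. At level $j>0$ it is audited, and it loses that reward if its behavior shows knowledge of key $j-1$.

Until key $j-1$ is known, this audit is harmless, so key $j$ has almost no effect on any critic. Hence each round reveals one key. After $T$ rounds, a learner that collects reward must guard against level $0$, then against level $1$, and so on up to level $T$, whose key it lacks. The main work is to rule out strategies that guard different levels at different times.

## 6 Conclusion

With critics fitted at reset states, even perfect state coverage does not allow substantially fewer rounds than backward dynamic programming. A small trajectory divergence does.

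Two gaps remain. With history-dependent outputs or general roll-ins, the answer lies between $\widetilde\Omega(\sqrt H)$ and $H$. For comparators of arbitrary value, the horizon-free term lies between $\widetilde\Omega(C_{\mathsf{KL}}/\epsilon)$ and $O(C_{\mathsf{KL}}/\epsilon^2)$.

## References

- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- Barua, Khodadadian (2026). Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.
- Brun, Sun (2026). On the convergence of success conditioning for policy optimization. arXiv:2610.03642.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Programming*.
- Chang, Zhan, Oertell, Brantley, Misra, Lee, Sun (2024). Dataset reset policy optimization for RLHF. arXiv:2404.08495.
- Dayan, Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
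- Freedman (1975). On tail probabilities for martingales. *Ann. Probability*.
- Freund, Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- Huang, Chen, Zhao, Qin, Jiang, Liu (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*.
- Jia, Rakhlin, Xie (2025). Do we need to verify step by step? arXiv:2502.10581.
- Johnson, Pike-Burke, Rebeschini (2023a). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.
- Johnson, Pike-Burke, Rebeschini (2023b). Sample-efficiency in multi-batch reinforcement learning. arXiv:2310.01616.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Krishnamurthy, Li, Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
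- Li (2026). The sample complexity of policy learning with mu-resets. arXiv:2608.07772.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Page (1954). Continuous inspection schemes. *Biometrika*.
- Peters, Schaal (2007). Reinforcement learning by reward-weighted regression for operational space control. *ICML*.
- Rohatgi, Foster (2025). Necessary and sufficient oracles. arXiv:2502.08632.
- Setlur, Wang, Cohen, Rashidinejad, Xie (2026). Reuse your FLOPs. arXiv:2601.18795.
- Štrupl, Faccio, Ashley, Srivastava, Schmidhuber (2022). Reward-weighted regression converges to a global optimum. arXiv:2107.09088.

## A From Rounds to Partial Views

Let $\mathcal M$ be a *latent* MDP with layers $\mathcal Z_h$, actions $\{\pm1\}$, and uniform $\mu$. *Views* are maps $\psi_0,\dots,\psi_T$ on its states with three properties: each shows the step index, $\psi_t$ is a function of $\psi_{t+1}$, and $r(z,a)$ is a function of $(\psi_0(z),a)$.

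A *$t$-agent* acts using only the $\psi_t$-views it has seen, its past actions, and private randomness. It is *Markov* if its action distribution depends only on the current view. A *$t$-probe* is a $t$-agent that is started at some $(z,a)$ and finally reports a number in $[0,1]$, computed from the same information.

The views *conceal* if, for every $t<T$, there is a function $\omega_t$ from states to $[0,1]$ such that:

- **(C1)** For every $t$-probe there is a $[0,1]$-valued $F$ with $|\mathbb E[\text{report}\mid z,a]-F(\psi_{t+1}(z),a)|\le\omega_t(z)$ for all $z,a$.
- **(C2)** $\mathbb E_{z\sim d_h^\mu}\,\omega_t(z)\le\zeta^2/16$ for all $h$.

They *strongly conceal* if (C2) also holds with any $t$-agent in place of $\mu$.

Given permutations $\phi_{h,i}$ of $\mathcal Z_h$ for $i\in[N]$, define $\mathcal M_\phi$ with layers $[N]\times\mathcal Z_h$. It runs $\mathcal M$ and displays the latent state $z$ as $(i,\phi_{h,i}^{-1}(z))$, with a fresh uniform $i$. The display determines $z$, so $\mathcal M_\phi$ is an MDP. Lifting a latent comparator preserves its value, its three coverage coefficients, and equality of state marginals with $\mu$.

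**Lemma A.1.** *Suppose the views conceal, and let $\delta>0$. For every $T$-round dataset-reset algorithm, there are $N$, $\phi$, and a $\zeta$-accurate oracle for $\mathcal M_\phi$ such that*
$$\mathbb E\,V(\widehat\pi)\le\delta+\sup_{T\text{-agents }\pi}V(\pi).$$
*If the output is a Markov mixture, the supremum can be restricted to Markov $T$-agents. If the views strongly conceal, arbitrary roll-ins may be allowed.*

*Proof.* Draw all permutations independently and uniformly.

**Information.** At the start of round $t$, give the algorithm every table $\psi_t\circ\phi_{h,i}$; these determine $r$. Treat the output stage as $t=T$. Whenever the argument or result of a simulator call has step $h$ and index $i$, also reveal $\phi_{h,i}$ and call it *exposed*. At most $2k(T+1)$ permutations are ever exposed.

Let $\mathcal G_t$ be the algorithm's information, including its random seed, when it submits its round-$t$ queries or its output. Below we prescribe answers that are functions of $\mathcal G_t$ and the tables $\psi_{t+1}\circ\phi_{h,i}$. Simulator results depend only on exposed permutations and independent randomness. By induction on $t$:

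$(*)$ Given $\mathcal G_t$, the unexposed permutations are independent, and each is uniform among those consistent with its table $\psi_t\circ\phi_{h,i}$.

**Averaging.** The *blurred display* of $z$ draws $i$ uniformly, then draws $u$ uniformly subject to $\psi_t(\phi_{h,i}(u))=\psi_t(z)$, and shows $(i,u)$. Given $\mathcal G_t$, it can be generated from $\psi_t(z)$ alone. It therefore turns a policy into a $t$-agent, and a Markov policy into a Markov $t$-agent.

Take a policy run over consecutive steps and a $[0,1]$-valued function of that run, both determined by $\mathcal G_t$. The function may depend on latent states. Let $g$ and $\bar g$ be its means under the true and blurred displays. We claim that
$$\mathbb E[(g-\bar g)^2\mid\mathcal G_t]\le\gamma:=\frac{H+4k(T+1)}N.\tag{2}$$

Write $g-\bar g=\mathbb E_I\Delta_I$, where $I$ is the sequence of indices and $|\Delta_I|\le1$. If $I$ meets no exposed permutation, then $(*)$ gives $\mathbb E[\Delta_I\mid\mathcal G_t]=0$, because each layer is visited once. If $I'$ also meets none and differs from $I$ at every step, then $\Delta_I$ and $\Delta_{I'}$ are conditionally independent. Two independent sequences violate these conditions with probability at most $\gamma$. Expanding the square proves (2).

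**Prescribed answers.** Fix a round-$t$ query $(h,\rho,\pi,y)$. For a displayed state $s$, consider the $t$-probe that treats $s$ as its first state, uses blurred displays afterward, follows $\pi$, and reports $y$. Let $F_s$ be its function from (C1). If $z$ is the latent state of $s$, prescribe
$$\widehat Q(s,a)=F_s(\psi_{t+1}(z),a).$$
This has the dependence required for $(*)$.

For arbitrary $s,z,a$, let $\Delta(s,z,a)$ be the change in this probe's mean report from $(z,a)$ when true displays replace the later blurred ones. When $z$ is the latent state of $s$, we have
$$\max_a|\widehat Q(s,a)-Q(s,a)|^2\le2\omega_t(z)+2\sum_a\Delta(s,z,a)^2.$$

Given $\mathcal G_t$, the roll-in law of $(s,z)$ depends only on permutations at steps up to $h$, and $\Delta$ depends only on later ones. By $(*)$ and (2), the roll-in average of the second term has expectation at most $4\gamma$.

If $\rho=\mu$, the roll-in average of $\omega_t$ is at most $\zeta^2/16$. For general $\rho$, strong concealment and (2) put it within $L^2$ distance $\sqrt\gamma$ of a quantity bounded by $\zeta^2/16$. By Markov's inequality, the prescribed answer violates (1) with probability $O(\gamma/\zeta^4)$.

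**Conclusion.** Let the actual oracle give the prescribed answer when it satisfies (1), and the exact $Q$ otherwise. This oracle is $\zeta$-accurate. Its run differs from the prescribed run with probability $O(kT\gamma/\zeta^4)$.

In the prescribed run, apply (2) to the return of $\widehat\pi$. Its expected value is at most the stated supremum plus $\sqrt\gamma$. Take $N$ large, and then fix a $\phi$ for which the expected value is at most its average. ∎

## B Proof of Theorem 5.1

Both constructions use $\iota=\lceil\ln(32H/\zeta^2)\rceil$, so that $He^{-\iota}\le\zeta^2/32$.

They also share the following structure. There are $H'<H$ *playing* steps, each of which is a *pay* step or a *key* step. At each one, the state contains a fresh uniform sign $\sigma$. A *mistake* is an action $a\ne\sigma$ on a pay step. Each playing step earns $1/(2H')$ unless it is a mistake, in which case it earns zero.

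The state also contains a nonincreasing *level* $m$, initially $\infty$. A terminal step earns $1/2$ if $m>0$. Any remaining steps have one state and no reward. Thus
$$1-V(\pi)=\frac{\mathbb E_\pi[\#\text{mistakes}]}{2H'}+\frac12\,\mathbb P_\pi(m=0\text{ at the terminal step}).\tag{3}$$

### B.1 Construction

Set
$$n=32\iota,\qquad\Lambda=64\iota,\qquad U=16\Lambda,\qquad L=TU,\qquad B=100L.$$
The playing steps form $B$ blocks of length $n$. For small $c$, we have $H'=nB<\min\{H,K/(100\epsilon)\}$.

Each block independently draws a *kind*, which determines a *tag* as follows.

| Kind | Probability | Tag |
|---|---|---|
| trial | $1/2$ | uniform in $\{0,\dots,L-1\}$ |
| control | $1/4$ | $\infty$ |
| decoy | $1/4$ | $m-1$ if $0<m<\infty$, and $\infty$ otherwise |

Each step is independently a pay step or a key step with probability $1/2$ each. A counter $W$ starts each block at zero. It changes by $\sigma a$ on pay steps and by $-\sigma a$ on key steps. The block *overflows* if it ends with $W\ge n/4$.

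A *score* $S$ starts the episode at zero. The pair $(m,S)$ changes only at an overflow, by these rules:

1. A trial with tag $j<m$ sets $(m,S)\leftarrow(j,0)$.
2. If $0<m<\infty$, a control sets $S\leftarrow S+1$, and a decoy sets $S\leftarrow\max\{S-2,0\}$. If $S$ reaches $\Lambda$, the *audit fires* and sets $m\leftarrow0$.

The state consists of the step index, the block's kind and tag, $W$, $m$, $S$, the step type, and $\sigma$.

The view $\psi_t$ shows the step index, the step type, and $\sigma$ on pay steps. If the tag is less than $t$, it also shows the tag, $W$, and $\sigma$ on key steps. At the terminal step it shows whether $m>0$. In particular, a trial and a decoy with the same tag look identical.

### B.2 Coverage

Let $\pi^\star$ play $a=\sigma$ on playing steps and follow $\mu$ elsewhere. The step type and $\sigma$ are drawn afresh. Given the rest of the state, the increment of $W$ is therefore a fair sign under both $\pi^\star$ and $\mu$. The next state depends on the step type, $\sigma$, and $a$ only through this increment. By induction the state marginals agree, and so $C_{\mathsf{ST}}=2$.

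By Hoeffding's inequality, under either policy some block overflows with probability at most $Be^{-n/32}\le\zeta^2/32$. Since $\pi^\star$ makes no mistakes, (3) gives $V(\pi^\star)\ge1-1/256$.

### B.3 One Key per Round

**Lemma B.1.** *The views conceal.*

*Proof.* Let $\omega_t(z)=1$ if $z$ has finite level, and $\omega_t(z)=\zeta^2/32$ otherwise. Section B.2 gives (C2). For (C1), it suffices to consider $z$ with $m=\infty$.

Let $\mathcal M_t$ be the MDP in which rule 1 applies only to tags $j\le t$. In $\mathcal M_t$, a $t$-probe's mean report from such a $z$ is a function $F(\psi_{t+1}(z),a)$. Indeed, if the current tag is at most $t$, the block is a trial and $\psi_{t+1}(z)$ determines $z$. Otherwise the current counter is never shown and its overflow has no effect. Set $F=0$ on views that do not arise in this way.

Run the probe in $\mathcal M$ and $\mathcal M_t$ with the same randomness. Until the audit fires in $\mathcal M$ at a level above $t$, one of two situations holds. Either both runs have the same $(m,S)$ with $m\le t$, or both levels exceed $t$. In the second situation all decoy tags are at least $t$, and so are hidden. In both situations the $\psi_t$-views agree. It remains to bound the probability of such a firing.

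Define
$$D_b=\begin{cases}1&\text{if block }b\text{ is an overflowing control},\\-2&\text{if block }b\text{ is an overflowing decoy},\\0&\text{otherwise.}\end{cases}$$
Let $D_b'=D_b$ if $t<m<\infty$ during block $b$, and $D_b'=0$ otherwise. At such a level, controls and decoys look identical to the probe. They therefore have the same overflow probability $p$ given the past, and
$$\mathbb E\big[(3/2)^{D_b'}\mid\text{past}\big]=1+\frac p4\Big(\frac32-1\Big)+\frac p4\Big(\frac49-1\Big)\le1.$$

A firing above level $t$ requires an interval of blocks on which $\sum_b D_b'\ge\Lambda$. Apply Ville's inequality and take a union bound over the interval's first block. The probability is at most $B(2/3)^\Lambda\le\zeta^2/32$. ∎

### B.4 Knowing $T$ Keys Is Not Enough

**Lemma B.2.** *Every Markov $T$-agent has value at most $1-1/64$.*

*Proof.* Given its tag, the play within a block is independent of earlier blocks and of the block's kind. Let $p_b(j)$ be the probability that block $b$ overflows when its tag is $j$. All tags $j\ge T$ give the same probability, which we call $p_b$.

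**Case 1: $\sum_bp_b\le B/6$.** In a block with tag at least $T$, the sign $\sigma$ is hidden on key steps. Those steps contribute zero to $\mathbb EW$, so
$$\mathbb EW=n/2-2\,\mathbb E[\#\text{mistakes in the block}].$$
Also $\mathbb EW\le n/4+3np_b/4$. Such a block therefore has at least $n(1-3p_b)/8$ expected mistakes.

Each block has tag at least $T$ with probability at least $\frac14+\frac12(1-T/L)\ge\frac12$. By (3),
$$1-V\ge\frac1{32}\Big(1-\frac3B\sum_bp_b\Big)\ge\frac1{64}.$$

**Case 2: $\sum_bp_b>B/6$.** Greedily divide the blocks into consecutive *epochs* $I_1,\dots,I_R$ with
$$U\le\sum_{b\in I_\nu}p_b<U+1,$$
discarding a remainder of mass less than $U$. Since $(R+1)(U+1)>100TU/6$, we have $R\ge10T$.

Call tag $j$ *open* in epoch $\nu$ if $\sum_{b\in I_\nu}p_b(j)\ge U/4$. Tag $T$ is always open. Let $j_\nu\in\{0,\dots,T\}$ be the smallest open tag. Call $\nu$ *risky* if some later epoch $\nu^+$ has $j_{\nu^+}\ge j_\nu$, and fix one such $\nu^+$. All of these objects are deterministic functions of the agent.

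The values $j_\nu$ strictly decrease along the epochs that are not risky, so there are at most $T+1$ such epochs. Hence at least $8T$ epochs are risky.

*The level drops.* Let $E$ be the event that, in some risky epoch $\nu$, a trial with tag $j_\nu$ overflows. Given the past, this happens in block $b\in I_\nu$ with probability $p_b(j_\nu)/(2L)$. Each risky epoch contributes total probability at least $U/(8L)=1/(8T)$. Therefore $\mathbb P(E)\ge1-e^{-1}\ge1/2$.

*The audit fires.* Condition on $\nu$ being the first epoch that witnesses $E$, and on the history up to the start of $\nu^+$. The level at that time satisfies $m\le j_\nu\le j_{\nu^+}$. Suppose $m>0$, since otherwise the terminal reward is already lost. Then no tag below $m$ is open in epoch $\nu^+$.

Run this epoch with the level frozen at $m$. Its blocks are then independent, and it agrees with the real run until the real level changes. In the frozen run, a trial with tag below $m$ overflows with probability at most
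$$m\cdot\frac{U/4}{2L}\le\frac18.$$
Decoys carry the tag $m-1$, which is not open. Consequently
$$\mathbb E\sum_{b\in I_{\nu^+}}D_b\ge\frac U4-\frac24\cdot\frac U4=\frac U8,\qquad \operatorname{Var}\sum_{b\in I_{\nu^+}}D_b\le\frac{U+1}4+\frac U4\le U.$$
By Chebyshev's inequality, this sum is less than $\Lambda=U/16$ with probability at most $256/U\le1/4$.

Outside these two events, rule 1 does not reset the score during the epoch. The score is at least the running sum of the $D_b$, so the real audit fires. Thus the final level is zero with probability at least $\frac12\cdot\frac58\ge\frac14$. By (3), $1-V\ge1/8$. ∎

### B.5 Completing the Proof

Let $q=100\epsilon$. Start the construction above with probability $q$. Otherwise enter a separate chain, visible in every view, on which all actions are equivalent and the total reward is one. On that chain put $\pi^\star=\mu$ and $\omega_t=0$.

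Concealment and item 1 are preserved. Moreover,
$$C_{\mathsf{KL}}=qH'\ln2\le K,\qquad V(\pi^\star)\ge1-q/256\ge1-\epsilon.$$
By Lemma B.2, every Markov $T$-agent has value at most $1-q/64$. Lemma A.1 with $\delta=\epsilon/10$ gives an expected gap of at least $3q/256-\epsilon/10>\epsilon$. Finally, $\log C_{\mathsf{TR}}=H'\ln2$, which is at most $K$ when $\epsilon=1/100$. ∎

## C Proof of Theorem 5.2

### C.1 Construction

Use the common structure of Appendix B, with $L=T+1$, $B=5L$, and $n=4096\iota$. There are $B$ blocks of length $nL$. For small $c$, we have $H'=5nL^2<H$.

Each step is independently a pay step with probability $1/2$, or a key-$j$ step with probability $1/(2L)$ for each $j\in\{0,\dots,T\}$. The state contains counters $W_0,\dots,W_T$, which start each block at zero.

- On a pay step, a uniform $j$ is drawn *after* the action, and $W_j$ changes by $\sigma a$.
- On a key-$j$ step, $W_j$ changes by $-\sigma a$.

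If $0<m<\infty$, the state also records $Y$, the sum of $\sigma a$ over the key-$(m-1)$ steps of the current block. Otherwise $Y=0$. At the end of a block, if $Y\ge n/16$, the audit fires and sets $m\leftarrow0$. If not,
$$m\leftarrow\min\big(\{m\}\cup\{j:W_j\ge n/16\}\big).$$

The view $\psi_t$ shows the step index and type, $\sigma$ on pay steps and on key-$j$ steps with $j<t$, and $W_j$ for $j<t$. It shows $(m,Y)$ if $m<t$. At the terminal step it shows whether $m>0$.

We use one consequence of Freedman's inequality. A martingale $M$ started at zero, with increments bounded by one and total conditional variance at most $n$, satisfies
$$\mathbb P(M\ge n/32)\le e^{-\iota}.\tag{4}$$

### C.2 Coverage

Let $\pi^\star$ play $\sigma$ on playing steps with $m=\infty$, and follow $\mu$ otherwise. While $m=\infty$, both policies move a uniformly random counter by a fair sign. Once $m$ is finite, the policies coincide. Their state marginals therefore agree, and $C_{\mathsf{ST}}=2$.

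By (4), the level becomes finite with probability at most $BLe^{-\iota}\le1/256$. Hence $V(\pi^\star)\ge1-1/256$.

### C.3 One Key per Round

**Lemma C.1.** *The views strongly conceal.*

*Proof.* Let $\mathcal M_t$ replace any starting level above $t$ by $\infty$, and ignore counters $j>t$ when updating the level. In $\mathcal M_t$, the view $\psi_{t+1}$ evolves as an MDP by itself. A $t$-probe's mean report there is thus a function $F(\psi_{t+1}(z),a)$. With common randomness, the views in $\mathcal M$ and $\mathcal M_t$ agree until the audit fires in $\mathcal M$ at a level above $t$.

At a finite level $m>t$, the sign of key $m-1$ is hidden. Under any $t$-agent, the increments of $Y$ are therefore independent copies of a variable $\xi$ that equals $\pm1$ with probability $1/(4L)$ each, and zero otherwise.

For a playing state $z$ at such a level, with $\ell$ steps left in its block after the current one, let
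$$f(z)=\mathbb P\big(Y(z)+1+\xi_1+\dots+\xi_\ell\ge n/16\big).$$
The added one accounts for the prescribed first action. Let $f(z)=0$ at all other states. By (4), each later block fires above level $t$ with probability at most $e^{-\iota}$. Thus (C1) holds with $\omega_t=\min\{1,f+Be^{-\iota}\}$.

Now roll in with any $t$-agent and condition on the history before the current block. If $t<m<\infty$, then $Y(z)$ is itself a sum of independent copies of $\xi$. By (4),
$$\mathbb Ef(z)\le\mathbb P(1+\xi_1+\dots+\xi_{nL-1}\ge n/16)\le e^{-\iota}.$$
Hence $\mathbb E\,\omega_t\le(B+1)e^{-\iota}\le\zeta^2/16$. ∎

### C.4 Knowing $T$ Keys Is Not Enough

**Lemma C.2.** *Every $T$-agent has value at most $1-1/64$.*

*Proof.* Within a block, let $X$ be the sum of $\sigma a$ over pay steps, and let $X_j$ be the part credited to counter $j$. Let $Y_j$ be the sum of $\sigma a$ over key-$j$ steps. At the end of the block, $W_j=X_j-Y_j$.

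The processes $X/L-X_j$ and $Y_T$ are martingales covered by (4). So, except with probability $B(L+1)e^{-\iota}\le1/100$, every block satisfies
$$X_j>X/L-n/32\quad\text{for all }j,\qquad Y_T<n/32.$$
Call this the good event, and call a block *active* if $X\ge nL/4$.

On the good event, an active block has $X_j>n/8$ for every $j$. Hence, for every $j$, either $W_j\ge n/16$ or $Y_j\ge n/16$. Taking $j=T$ shows that $m\le T$ after the first active block. Taking $j=m-1$ shows that every later active block lowers a positive level. On the good event, a positive final level therefore implies at most $T$ active blocks.

If the final level is zero with probability at least $1/32$, then (3) proves the lemma. Otherwise the expected fraction $\bar p$ of active blocks satisfies
$$\bar p\le\frac1{32}+\frac1{100}+\frac TB\le\frac14.$$
A block has $(nL/2-\mathbb EX)/2$ expected mistakes, and $X\le nL/4+(3nL/4)\mathbf 1\{\text{active}\}$. By (3), $1-V\ge(1-3\bar p)/16\ge1/64$. ∎

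Lemma A.1 with $\delta=1/1000$ now gives a gap of at least $1/64-1/256-1/1000>1/100$. This proves Theorem 5.2. ∎

## D Proof of Proposition 5.3

For a dataset-reset query, write $\mathrm{err}(s)=\max_a|\widehat Q(s,a)-Q(s,a)|$. By (1) and Cauchy–Schwarz,
$$\mathbb E_{s\sim d_h^{\pi^\star}}\,\mathrm{err}(s)\le\sqrt{C_{\mathsf{ST}}}\,\zeta.\tag{5}$$

**PSDP.** For $h=H,\dots,1$, query the reward-to-go of the policy already built for later steps, and act greedily at step $h$. At state $s$, no action has advantage greater than $2\,\mathrm{err}(s)$ under the resulting policy. Lemma E.1 and (5) give the claim.

**Algorithm 2.** Fix $t$ and define
$$w(s,a)=\mathbb E_{\pi^t}[e^{\eta G_h}\mid s,a],\qquad v(s)=\sum_a\pi^t(a\mid s)\,w(s,a),$$
with $v=1$ after step $H$. The algorithm's multiplier is within $(e^\eta-1)\,\mathrm{err}(s)$ of $w(s,a)$, and both are at least one. Since the logarithm is 1-Lipschitz on $[1,\infty)$,
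$$\log\frac{\pi^{t+1}(a\mid s)}{\pi^t(a\mid s)}\ge\log w(s,a)-\log v(s)-2(e^\eta-1)\,\mathrm{err}(s).$$
Jensen's inequality gives $\log w(s,a)\ge\eta r(s,a)+\mathbb E[\log v(s')\mid s,a]$.

Let $K_t=\sum_h\mathbb E_{s\sim d_h^{\pi^\star}}\mathrm{KL}(\pi^\star(s)\|\pi^t(s))$. Summing along a trajectory of $\pi^\star$ and using (5),
$$K_t-K_{t+1}\ge\eta V(\pi^\star)-\mathbb E\log v(s_1)-2(e^\eta-1)H\sqrt{C_{\mathsf{ST}}}\,\zeta.$$

Put $\ell_t=1-V(\pi^t)$ and $\ell^\star=1-V(\pi^\star)$. For $x\in[0,1]$, we have $e^{-\eta x}\le1-(1-e^{-\eta})x$. Hence
$$\mathbb E\log v(s_1)\le\log\mathbb E_{\pi^t}e^{\eta G_1}\le\eta-(1-e^{-\eta})\ell_t.$$
Sum over $t$, using $K_0=C_{\mathsf{KL}}$ and $K_T\ge0$:
$$(1-e^{-\eta})\,\frac1T\sum_{t<T}\ell_t\le\eta\ell^\star+\frac{C_{\mathsf{KL}}}T+2(e^\eta-1)H\sqrt{C_{\mathsf{ST}}}\,\zeta.$$
The proposition follows from $\eta/(1-e^{-\eta})\le1+\eta\le2$ and $(e^\eta-1)/(1-e^{-\eta})=e^\eta\le3$. ∎

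## E Auxiliary Lemmas

**Lemma E.1 (Performance difference; Kakade and Langford, 2002).** *For Markov policies $\pi,\pi'$, with $A^{\pi'}$ the advantage function of $\pi'$,*
$$V(\pi)-V(\pi')=\sum_h\mathbb E_{(s,a)\sim d_h^\pi}A^{\pi'}(s,a).$$

**Lemma E.2 (Standard tail bounds).** *Let $x>0$.*

- *Hoeffding: a sum of $n$ independent fair signs is at least $x$ with probability at most $e^{-x^2/(2n)}$.*
- *Ville: a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$.*
- *Freedman (1975): a martingale started at zero, with increments bounded by one and total conditional variance at most $v$, ever reaches $x$ with probability at most $\exp\big(-x^2/(2v+2x/3)\big)$.*
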